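\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand\slack{\operatorname{slack}}
\newcommand\out{\operatorname{out}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}

\begin{document}

\title{Deterministic $O(\alpha)$-Orientation with $O((\log\log n)^4)$ Worst-Case Flips,
and with $O((\log\log\log n)^4)$ in Incremental Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic edge orientation keeps all out-degrees small by flipping edges as the
graph changes. At out-degree $O(\alpha)$, where $\alpha$ bounds the arboricity,
recent work has brought the amortized number of flips far below $\log n$. The
best published worst-case bound that we know of remains $O(\log n)$. In
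incremental forests, a randomized algorithm achieves $O(\log\log n)$ with high
probability.

We give a deterministic algorithm that, knowing $n$ and $\alpha$, maintains
out-degree $O(\alpha)$ in a fully dynamic graph with $O((\log\log n)^4)$ flips
per update in the worst case. In incremental forests it maintains constant
out-degree with $O((\log\log\log n)^4)$ flips per insertion. These are bounds on
flips; the running time is only shown to be polynomial. Using a theorem of
Dhulipala and Gowda, we also show that constant out-degree and a constant
worst-case number of flips cannot both be achieved in incremental forests, even
with randomization.
\end{abstract}

\section{Introduction}

A standard way to store a sparse graph is to direct its edges so that each
vertex is responsible for only a few of them. A graph of arboricity $\alpha$
has an orientation in which all out-degrees are at most $\alpha$. When edges are
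inserted and deleted, an algorithm must sometimes \emph{flip} existing edges to
keep the out-degrees small. How many flips can a single update force?

Throughout, the graph is simple, has $n$ vertices, starts empty, and always has
arboricity at most $\alpha$. The algorithm is online and knows $n$ and $\alpha$.
Logarithms are binary. Two bounds on the cost of a single update are well known.

\begin{theorem}[Brodal and Fagerberg \cite{BF}]
Flipping shortest augmenting paths maintains out-degree $O(\alpha)$ under
insertions and deletions, with $O(\log n)$ flips per update in the worst case.
\end{theorem}

\begin{theorem}[Bender, Kopelowitz, Kuszmaul, Porat and Stein \cite{BKKPS}]
\label{thm:bkkps}
If the graph is a forest and there are only insertions, then a randomized
algorithm maintains out-degree $3$ with $O(\log\log n)$ flips per insertion, with
high probability for each fixed insertion sequence.
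\end{theorem}

\paragraph{Avoiding hot spots with randomness.}
An insertion is expensive when every vertex near it is already full. The
algorithm of Theorem~\ref{thm:bkkps} avoids such hot spots by handing each new
unit of out-degree to a random volunteer among polylogarithmically many
candidates. Kuszmaul and Qi \cite{KQ} present its analysis as an application of
their adaptive multiplicative Azuma inequality. The $\log\log n$ is the distance
needed to reach that many candidates. Bender et al.\ ask for the best tradeoff
between out-degree and flips per insertion.

\paragraph{This paper: fewer flips, without randomness.}
We show that $\log\log n$ is far from the answer.

\begin{theorem}\label{thm:inc}
If the graph is a forest and there are only insertions, then a deterministic
algorithm maintains out-degree $O(1)$ with $O((\log\log\log n)^4)$ flips per
insertion in the worst case.
\end{theorem}

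The same algorithm handles deletions and arbitrary arboricity, at the price of
one logarithm.

\begin{theorem}\label{thm:full}
A deterministic algorithm maintains out-degree $O(\alpha)$ under insertions and
deletions, with $O((\log\log n)^4)$ flips per insertion in the worst case and no
flips on deletions. The number of flips does not depend on $\alpha$.
\end{theorem}

Being deterministic, both guarantees hold against an adaptive adversary. They
have two limitations. We do not optimize constants, and the out-degree in
Theorem~\ref{thm:inc} is much larger than $3$. Also, we choose flips using
minimum-cut computations, so we obtain polynomial time per update rather than
the fast update time of \cite{BKKPS}.

\paragraph{A lower bound.}
Incremental forests allow constant out-degree with $O(1)$ amortized flips
\cite{BKKPS}. In Appendix~\ref{sec:lower} we show that this cannot be made to hold
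for every insertion.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, and let $b\ge1$ satisfy $\log^*n-\log^*b\ge 8$.
Consider a possibly randomized algorithm that always keeps out-degree at most $b$
in an incremental $n$-vertex forest. Then some insertion of some fixed sequence
costs it at least $2^{\log^*n-\log^*b-10}$ flips in expectation.
\end{theorem}

A gap remains between this bound and Theorem~\ref{thm:inc}.

\paragraph{The approach: local credits.}
Every edge carries a bounded amount of credit, and pays one unit each time it is
flipped. Half of the unit goes to the vertex that flipped it. Vertices
periodically use this income to refund incident edges. We need the refunds to be
so well aimed that no edge ever runs out of credit.

A vertex aims a refund by choosing a past time. It pays the at most $\alpha$
edges that it owned in a reference orientation of the graph at that time. If the
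two endpoints of an edge choose the same time, then one of them pays the edge.
In Section~\ref{sec:rv} we show how two vertices, each knowing only the times of
its own flips, can choose common times often enough.

Credits alone would give an amortized bound. In Section~\ref{sec:alg} we obtain a
worst-case bound by maintaining one inequality for every set of vertices. These
inequalities are submodular, which lets us make room for a new edge one flip at a
time. Section~\ref{sec:clocks} deduces Theorems~\ref{thm:inc} and~\ref{thm:full}.

\subsection{Related Work}

Brodal and Fagerberg \cite{BF} introduced the problem. They proved an
$O(\log n)$ amortized bound at out-degree $O(\alpha)$ by comparing an online
algorithm with an offline sequence of orientations. Hiken and Wein \cite{HW}
recently improved the amortized bound to $O(\alpha\log\log n)$, and Dhulipala
\cite{Dh} to $O(\log\log n)$. Domingues, Erman, Nguyen and Solomon \cite{DENS}
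obtained $O_k(\log^{(k)}n)$ at out-degree $O_k(\alpha)$ for every fixed $k$.
Dhulipala and Gowda \cite{DG} proved an amortized lower bound of
$\Omega(2^{\log^*n})$ for fully dynamic forests at constant out-degree.

Worst-case bounds have been studied by Kopelowitz, Krauthgamer, Porat and Solomon
\cite{KKPS}, by Berglin and Brodal \cite{BB}, and by Chekuri et al.\ \cite{CCH},
among others. The construction of \cite{DENS} makes few flips on every update,
but it is offline. Turning it into an online worst-case algorithm through
\cite{BB} adds $O(\log n)$ to the out-degree. Closing the gap in the worst-case
setting is posed as a problem in \cite{DG}.

Several of our ingredients have precedents. Charging flips to a reference
orientation comes from \cite{BF}. Dyadic hierarchies of time intervals are central
to \cite{HW,Dh,DENS}, and our second tree in Section~\ref{sec:rv} is close in
spirit to the idea in \cite{DENS} of reading depth as time. That tree is the van
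Emde Boas recursion \cite{vEB}. Lemma~\ref{lem:weights} is the counting behind
long-path decompositions \cite{BFC}. Our invariant is a weighted form of Hakimi's
condition for orientability \cite{Hak}. The rule of flipping only in the smaller
of two trees is used in \cite{BKKPS}.

\section{A Rendezvous Theorem}\label{sec:rv}

This section concerns only sequences of nonnegative integers, which we call
\emph{times}. Fix an integer $\ell\ge1$, and set
\[
L=2^\ell,\qquad H=16(\ell+1).
\]
An \emph{era} is an interval of times $[i2^L,(i+1)2^L)$. A \emph{player} sees an
increasing sequence of times, called its \emph{ticks}. Every $H^4$th tick is
\emph{major}. We prove the following theorem.

\begin{theorem}\label{thm:rv}
There is a deterministic rule by which a player, at each major tick $t$ and
knowing only its own ticks so far, makes nonnegative integer \emph{offers} of
total at most $33H^4$ to times $b\le t$. The rule has the following property.

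Let $u$ and $v$ be players. Let $I$ be an interval within one era that contains
$4H^3$ disjoint intervals, each containing a tick of $u$ and a tick of $v$. Let
$t_u,t_v\ge\max I$ be major ticks of $u$ and $v$. Write $o_u(b)$ for the total
that $u$ has offered to $b$ at ticks up to and including $t_u$, and define
$o_v(b)$ likewise. Then
\[
\sum_{b\in I}\min\{o_u(b),o_v(b)\}\ \ge\ H^3/64.
\]
\end{theorem}

\subsection{Heights in a Marked Tree}

Consider a finite rooted tree in which every internal node has at least two
children. Let $M$ be a set of \emph{marked} leaves. A node is
\emph{$M$-branching} if at least two of its children have marked leaves in their
subtrees.

The \emph{height} $h_M(N)$ of a node $N$ is $0$ if its subtree has no marked leaf.
Otherwise it is $1$ plus the largest number of $M$-branching nodes on a downward
path starting at $N$. The \emph{weight} of a non-root node is
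\[
w_M(N)=\min\Big\{h_M(N),\ \max_{N'\text{ a sibling of }N}h_M(N')\Big\}.
\]
For an internal node $N$, let $\mu_M(N)$ be the sum of the heights of its
children, minus the largest of these heights.

\begin{lemma}\label{lem:weights}
If there are $B$ nodes that are $M$-branching, then
$\sum_N\mu_M(N)=|M|+B-h_M(\mathrm{root})$. Moreover, $\sum_N w_M(N)\le4|M|$.
\end{lemma}

\begin{proof}
The height of an internal node $N$ is the largest height of a child, plus $1$ if
$N$ is branching. Hence
\[
\mu_M(N)=\sum_{N'\text{ a child of }N}h_M(N')-h_M(N)+\mathbf 1[N\text{ is branching}],
\]
and the sum over $N$ telescopes. The weights of the children of $N$ add up to
$\mu_M(N)$ plus the second-largest height of a child, which is at most
$2\mu_M(N)$. Since $B\le|M|$, the second claim follows.
\end{proof}

The next lemma says that two interleaved sets have large heights in the same places.

\begin{lemma}\label{lem:inter}
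Let $Y=\{y_1<\dots<y_m\}$ be leaves of a complete binary tree, ordered from left
to right. Let $M$ be a set of leaves containing $y_i$ for all odd $i$, and let
$M'$ be one containing $y_i$ for all even $i$. Then there are internal nodes $N$
and numbers $0\le c_N\le m$ with
\[
\sum_N c_N\ge\frac{m-h_Y(\mathrm{root})}{4},
\]
such that each child $N'$ of each of these nodes $N$ has at least two leaves of
$Y$ in its subtree and satisfies $h_M(N'),h_{M'}(N')\ge c_N$.
\end{lemma}

\begin{proof}
We first show that $h_M(N)\ge h_Y(N)/4$ whenever $h_Y(N)\ge2$. The same then
holds for $M'$.

Take a downward path from $N$ with $k=h_Y(N)-1\ge1$ nodes that are $Y$-branching.
The lowest of them has two consecutive elements of $Y$ below it, and hence an
element of $M$. Each of the other $k-1$ has a child off the path, on the left or
on the right. The children on one side hold consecutive nonempty runs of the
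sequence $y_1,\dots,y_m$. So among any two successive children on the same side,
one holds an element of $M$, and its parent is $M$-branching. This gives at least
$(k-3)/2$ nodes that are $M$-branching. Therefore
\[
h_M(N)\ge\max\{1,\ h_Y(N)/2-1\}\ge h_Y(N)/4.
\]

In a binary tree, $\mu_Y(N)$ is the smaller $Y$-height of the two children of
$N$, and exactly $m-1$ nodes are $Y$-branching. By Lemma~\ref{lem:weights}, the
sum of $\mu_Y(N)-1$ over these nodes is $m-h_Y(\mathrm{root})$. Take the nodes
with $\mu_Y(N)\ge2$, and set $c_N=\mu_Y(N)/4$.
\end{proof}

\subsection{Windows and Slots}

For $0\le j\le L$, a \emph{window of level $j$} is an interval of times
$[i2^j,(i+1)2^j)$. For $0<j<L$, let $j^+$ be $j$ plus the largest power of two
dividing $j$, so that $j<j^+\le L$. If $J$ is a window of level $j$, let $J^+$ be
the window of level $j^+$ containing it.

Each window $J$ of level strictly between $0$ and $L$ has two \emph{slots}. Its
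left slot has time $\min J$, and its right slot has time $\max J$. A pair of times
$s<t$ \emph{crosses} the right slot if $s\in J$ and $t\in J^+\setminus J$. It
crosses the left slot if $t\in J$ and $s\in J^+\setminus J$. We use three facts
about crossings.

\begin{enumerate}
\item[(S1)] If $s<t$ crosses a slot, then the time of the slot lies in $[s,t]$.
\item[(S2)] If two elements of a set cross a slot, then so do two consecutive
elements of the set lying between them.
\item[(S3)] A pair crosses at most $2\ell$ slots.
\end{enumerate}

The first two are immediate. For the third, let $\lambda$ be the level of the
smallest window containing the pair. (If there is none, the pair crosses no slot.)
A crossed slot has a level $j$ with $j<\lambda\le j^+$. For each $0\le i<\ell$, at
most one odd multiple of $2^i$ satisfies this condition, and each level has at
most two crossed slots.

\paragraph{Two trees.}
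Each era has two trees. The first, $\cA$, is the binary tree of its windows,
whose leaves are the times of the era.

The nodes of the second, $\cB$, are pairs $(K,(a,b])$. Here $(a,b]$ is an
interval of levels obtained from $(0,L]$ by repeated halving, and $K$ is a window
of level $b$. The root is the era paired with $(0,L]$. If $b-a\ge2$, let
$j=(a+b)/2$. The node $(K,(a,b])$ then has an \emph{upper child} $(K,(j,b])$. It
also has a \emph{lower child}
\[
N_J=(J,(a,j])
\]
for each window $J\subseteq K$ of level $j$. Note that $b=j^+$ and $K=J^+$. Every
window $J$ of level strictly between $0$ and $L$ gives exactly one node $N_J$.

We identify a leaf $(K,(b-1,b])$ with the window $K$. The leaves below
$(K,(a,b])$ are then the subwindows of $K$ whose levels lie in $(a,b]$.

\paragraph{The weight of a slot.}
Let $X$ be a finite set of times. In $\cA$, mark the elements of $X$. In $\cB$,
mark the windows \emph{split} by $X$, meaning those whose two halves both meet
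$X$. At most $|X|$ windows are split in total. For either slot $\sigma$ of a
window $J$, define
\[
\omega_X(\sigma)=(\text{weight of }J\text{ in }\cA)+(\text{weight of }N_J\text{ in }\cB).
\]
Applying Lemma~\ref{lem:weights} to both trees of each era gives
\begin{equation}\label{eq:total}
\sum_\sigma\omega_X(\sigma)\le16|X|.
\end{equation}

\begin{lemma}\label{lem:common}
Let $X$ and $X'$ be finite sets of times, and let $I$ be an interval within one
era. Suppose that $I$ contains $H$ disjoint intervals, each meeting both $X$ and
$X'$. Then there are slots $\sigma$ and numbers $0\le c_\sigma\le H$ with
$\sum_\sigma c_\sigma\ge H/64$, such that each of these slots satisfies:
\begin{enumerate}
\item[(i)] $\omega_X(\sigma)\ge c_\sigma$ and $\omega_{X'}(\sigma)\ge c_\sigma$;
\item[(ii)] $\sigma$ is crossed by a pair from $X\cap I$ and by a pair from
$X'\cap I$. In particular, its time lies in $I$.
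\end{enumerate}
\end{lemma}

\begin{proof}
Choose $y_1<\dots<y_H$ in $I$ so that the odd-indexed elements form a set
$Y_1\subseteq X$ and the even-indexed elements form a set $Y_2\subseteq X'$. Let
$Y=Y_1\cup Y_2$, and let $h$ be the $Y$-height of the root of $\cA$.

\medskip\noindent\textbf{The case $h\le H/2$.}
Apply Lemma~\ref{lem:inter} to $\cA$. It gives windows $N$ with
$\sum_N c_N\ge H/8$. For each $N$, let $J$ be its left half, let $\sigma$ be the
right slot of $J$, and put $c_\sigma=c_N$. This slot exists because $J$ contains
at least two times.

Both halves of $N$ have height at least $c_N$ for $X$ and for $X'$, which gives
(i). Both halves meet $Y_1$ and $Y_2$, and $N\subseteq J^+$, which gives (ii).

\medskip\noindent\textbf{The case $h>H/2$.}
Some downward path in $\cA$ has at least $H/2$ windows that are $Y$-branching. The
lowest of them, $K_0$, meets both $Y_1$ and $Y_2$. At least $H/4$ of the others
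have their off-path half on the same side of the path. We assume that this is the
right side. The other case is the same, with left slots in place of right slots.

List these windows from low to high, and group the first $H/4$ into successive
pairs. The two off-path halves of a pair together contain two consecutive elements
of $Y$, so they meet both $Y_1$ and $Y_2$. Choosing one window from each pair, we
get
\[
K_0\subset K_1\subset\dots\subset K_m,\qquad m=H/8=2(\ell+1),
\]
where, for $i\ge1$, the right half of $K_i$ meets $Y_1$ if $i$ is odd and meets
$Y_2$ if $i$ is even. The left half of $K_i$ contains $K_0$. Thus $K_i$ is split by
$X$ for odd $i$, and by $X'$ for even $i\ge2$.

Fix $p\in K_0$. The nodes of $\cB$ whose window contains $p$ form a complete binary
tree $\cB_p$ of depth $\ell$. Its leaves are the windows of positive level that
contain $p$, which we order by level. Heights in $\cB_p$ are at most $\ell+1$, and
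they are at most the corresponding heights in $\cB$. Apply Lemma~\ref{lem:inter}
to $\cB_p$ and its leaves $K_1,\dots,K_m$. It gives nodes $N$ with
\[
\sum_N c_N\ge\frac{m-(\ell+1)}{4}=\frac H{64}.
\]

The children of such a node $N$ in $\cB_p$ are a lower child $N_J$ and the upper
child. Let $\sigma$ be the right slot of $J$, and put $c_\sigma=c_N$. Both children
have height at least $c_N$ for $X$ and for $X'$, which gives (i).

For (ii), some $K_i$ is a leaf below $N_J$. So $J$ contains $K_0$ and meets both
$Y_1$ and $Y_2$. Also, two consecutive windows $K_i$ are leaves below the upper
child. They contain $J$ in their left halves and are contained in $J^+$. Their
right halves therefore supply elements of $Y_1$ and of $Y_2$ in $J^+$, to the right
of $J$.
\end{proof}

\subsection{Making the Offers}

\begin{proof}[Proof of Theorem~\ref{thm:rv}]
Call every $H$th tick of a player \emph{medium}. An \emph{epoch} is a run of $H^4$
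consecutive ticks ending in a major tick. Suppose that the major tick $t$ ends the
epoch $E$. Let $E'$ be the set of medium ticks in $E$, and let $s$ be the previous
major tick. For every slot $\sigma$ whose time is at most $t$, the player offers
\begin{equation}\label{eq:offer}
\omega_E(\sigma)+H\,\omega_{E'}(\sigma)+H^3\cdot\mathbf 1[s<t\text{ crosses }\sigma]
\end{equation}
to the time of $\sigma$. The last term is omitted in the first epoch. By
\eqref{eq:total} and (S3), the total is at most $16H^4+16H^4+2\ell H^3\le33H^4$.

Now consider the $4H^3$ intervals in the statement. Group them consecutively into
\emph{small blocks} of $H$ intervals, and group the small blocks into $2H$
\emph{large blocks} of $2H$ small blocks each. We regard a block as the interval of
time that it spans. The \emph{value} of an interval is the sum of
$\min\{o_u(b),o_v(b)\}$ over its times $b$.

A player is \emph{quiet} in a block if it has no major tick there. In that case,
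all its ticks in the block lie in one epoch $E$, which ends after the block and no
later than $t_u$ (or $t_v$). The player therefore offers
$\omega_E(\sigma)+H\omega_{E'}(\sigma)$ for every slot $\sigma$ whose time is in
the block. On the other hand, if two major ticks of a player in $I$ cross a slot,
then by (S1) and (S2) the player offers at least $H^3$ for that slot.

\medskip\noindent\textbf{Small blocks.}
If both players are quiet in a small block, then its value is at least $H/64$.
This is Lemma~\ref{lem:common}(i), applied to their two epochs.

\medskip\noindent\textbf{Large blocks.}
Suppose that one player, say $u$, is quiet in a large block. We claim that its
value is at least $H^2/64$. If $v$ is quiet in $H$ of its small blocks, this
follows from the previous paragraph.

Otherwise, $H$ of its small blocks contain a major tick of $v$. Each of them also
contains at least $H$ ticks of $u$, and hence a medium tick of $u$. Apply
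Lemma~\ref{lem:common} to the medium ticks of $u$'s epoch and the major ticks of
$v$ in the block. For each resulting slot, $u$ offers at least $Hc_\sigma$ by (i),
and $v$ offers at least $H^3\ge Hc_\sigma$ by (ii). The claim follows.

\medskip\noindent\textbf{The whole interval.}
If $H$ of the large blocks have a quiet player, then $I$ has value at least
$H^3/64$. Otherwise, $H$ large blocks contain major ticks of both players. Apply
Lemma~\ref{lem:common} to their major ticks in $I$. By (ii), both players offer at
least $H^3\ge H^2c_\sigma$ for each resulting slot. Again $I$ has value at least
$H^3/64$.
\end{proof}

\section{The Orientation Algorithm}\label{sec:alg}

In this section we describe the algorithm for a given $\ell$. Its parameters are
\[
Q=2^{16}H^4,\qquad d=2^{17}\alpha,\qquad g=4\alpha+4,\qquad \Delta=d+3g.
\]
It will keep out-degree at most $\Delta=O(\alpha)$ using at most $8Q=O(\ell^4)$
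flips per insertion.

\subsection{Defining the Credits}

When an edge $v\to x$ is reversed, we say that $v$ \emph{performs} the flip. An edge
that is deleted and inserted again counts as a new edge. The algorithm obeys the
following rule.
\begin{enumerate}
\item[(R)] A vertex never flips one of the last $d$ edges that it flipped.
\end{enumerate}

\paragraph{Clocks.}
Every vertex has an integer clock, which starts at $0$ and never decreases.
Section~\ref{sec:clocks} gives two ways to run the clocks. For now we assume only
the following.
\begin{enumerate}
\item[(C1)] While an edge is present, the clocks of its endpoints are equal.
\item[(C2)] A flip advances the clocks of its endpoints by one. Their new value is
the \emph{time} of the flip. Other clocks may advance as well.
\item[(C3)] The times of the flips of any one edge lie in at most two eras.
\end{enumerate}

For each graph that occurs, fix a \emph{reference orientation} of out-degree at most
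$\alpha$. When the clock of $v$ first becomes at least $b$, the vertex $v$ records
the set $O_v(b)$ of its out-edges in the reference orientation of the current graph.

Suppose that an edge $uv$ is flipped at some time at most $b$ and at some time at
least $b$. By (C1) and (C2), the clocks of $u$ and $v$ first reach or pass $b$ at the
same moment, while $uv$ is present. Hence
\begin{equation}\label{eq:own}
uv\in O_u(b)\cup O_v(b).
\end{equation}

\paragraph{Payments.}
Every edge $e$ has a \emph{credit} $\phi_e$, equal to $Q$ when $e$ is inserted. Every
vertex $v$ has a \emph{balance} $\beta_v$, initially $0$. Each vertex is a player in
Theorem~\ref{thm:rv}, with a tick at the time of every $d$th flip that it performs.
When $v$ flips $e$, we advance the clocks and then do the following.
\begin{enumerate}
\item Decrease $\phi_e$ by $1$, and increase $\beta_v$ by $1/2$.
\item If this flip is a major tick of $v$, compute the offers of $v$. For each offer
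of $z$ to a time $b$, add $2^{10}z$ to the credit of every edge of $O_v(b)$ that is
still present. Truncate all credits at $Q$, and reset $\beta_v$ to $0$.
\end{enumerate}
We regard these steps as part of the flip.

A vertex has a major tick once in every $dH^4$ flips. So $0\le\beta_v\le\alpha Q$
always holds, and $\beta_v=dH^4/2=\alpha Q$ when Step~2 begins. The credit added in
Step~2 is at most
\begin{equation}\label{eq:afford}
2^{10}\cdot33H^4\cdot\alpha\le\alpha Q,
\end{equation}
and all of it goes to edges incident to $v$.

\subsection{Credits Never Run Out}

\begin{lemma}\label{lem:credit}
After any sequence of updates and flips satisfying (R) and (C1)--(C3), every edge
has nonnegative credit.
\end{lemma}

\begin{proof}
Fix an edge $e=uv$. Consider the last operation after which $\phi_e$ was equal to $Q$,
and let $m$ be the number of flips of $e$ since then. No later payment to $e$ was
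truncated. If $m\le2H^4+1$ there is nothing to prove, so assume otherwise.

Since its latest major tick (or since the start, if it has had none), $u$ has
performed fewer than $dH^4$ flips. By (R), at most $H^4$ of them were flips of $e$.
The endpoints of $e$ take turns flipping it, so $e$ has been flipped at most $2H^4+1$
times in that period. The same holds for $v$. Therefore both endpoints have had major
ticks. If $t_u$ and $t_v$ are the latest ones, then all but at most $2H^4+1$ of our $m$
flips have time at most $\min\{t_u,t_v\}$.

By (C3), we can divide those flips into runs of $16H^3$ consecutive flips of $e$, each
run within one era, with fewer than $32H^3$ flips left over. Let $I$ be the interval of
time spanned by one run.

Any four consecutive flips of $e$ include two by $u$ and two by $v$. By (R), the
interval that they span contains a tick of each endpoint. So $I$ satisfies the
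hypothesis of Theorem~\ref{thm:rv}. By \eqref{eq:own}, for each $b\in I$ at least one
endpoint pays $e$ whenever it makes an offer to $b$. Such offers are made at time $b$ or
later, and hence after the operation fixed at the start of the proof. The offers to times
in $I$ thus pay $e$ at least
\[
2^{10}\sum_{b\in I}\min\{o_u(b),o_v(b)\}\ge16H^3,
\]
which covers all the flips of the run.

Different runs span disjoint intervals, so no payment is counted twice. We conclude that
\[
\phi_e\ge Q-(2H^4+1)-32H^3\ge0.\qedhere
\]
\end{proof}

\subsection{Choosing the Flips}

Write $\out(v)$ for the current out-degree of $v$, and $E(S)$ for the set of edges with
both endpoints in $S$. For every vertex set $S$, define
\[
\slack(S)=\sum_{v\in S}\Big(\Delta-\out(v)-\frac{\beta_v}{Q}\Big)
-\sum_{e\in E(S)}\Big(2+\frac{\phi_e}{Q}\Big).
\]
The algorithm maintains the invariant
\begin{equation}\label{eq:inv}
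\slack(S)\ge0\qquad\text{for every vertex set }S.
\end{equation}
It holds in the empty graph. For a singleton $S=\{v\}$, it implies $\out(v)\le\Delta$.

By Lemma~\ref{lem:credit}, each edge term $2+\phi_e/Q$ lies in $[2,3]$. In particular,
slack is submodular:
\[
\slack(S\cup S')+\slack(S\cap S')\le\slack(S)+\slack(S').
\]
All its values are multiples of $1/(2Q)$. We measure the room at a vertex $u$ by
\[
\rho(u)=\min_{S\ni u}\slack(S).
\]

\begin{lemma}\label{lem:progress}
Suppose that \eqref{eq:inv} holds, all credits are nonnegative, and $\rho(u)<4$. Then some
edge in the connected component of $u$ can be flipped so that (R) is obeyed, \eqref{eq:inv}
is preserved, and $\rho(u)$ increases by at least $1/(2Q)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(u)$. By submodularity, the sets that contain $u$ and have slack $\rho$ are
closed under intersection. Let $C$ be the smallest one. It induces a connected subgraph,
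because slack is nonnegative and adds over components. Since $|E(C)|\le\alpha|C|$, we have
\[
4>\slack(C)\ge\sum_{v\in C}\big(\Delta-\out(v)-4\alpha\big).
\]
Hence some $v\in C$ has $\Delta-\out(v)<g$. We will flip an out-edge of $v$. Observe that if
a set $U$ omits $v$ and contains at least $j$ out-neighbors of $v$, then
\begin{equation}\label{eq:add}
\slack(U\cup\{v\})\le\slack(U)+g-2j.
\end{equation}

Call an out-neighbor $x$ of $v$ \emph{blocked} if it lies in a set $S$ with $v\notin S$ such
that
\[
\text{(a)}\quad\slack(S)\le1,\qquad\text{or}\qquad
\text{(b)}\quad u\in S\ \text{ and }\ \slack(S)\le\rho+1.
\]

Suppose that $j\ge1$ out-neighbors are blocked by (a). Choose a witnessing set for each, and
let $U$ be their union. Submodularity and \eqref{eq:inv} give $\slack(U)\le j$. Then
\eqref{eq:add} gives $0\le g-j$.

Now suppose that $j\ge1$ out-neighbors are blocked by (b), and form $U$ in the same way. Each
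intersection that arises when we add the witnesses one at a time contains $u$, and so has slack
at least $\rho$. Submodularity gives $\slack(U)\le\rho+j$. Then \eqref{eq:add} gives
$\rho\le\rho+g-j$.

So at most $2g$ out-neighbors are blocked. Since $\out(v)>\Delta-g=d+2g$, there is an unblocked
out-neighbor $x$ for which (R) permits flipping $v\to x$. Flip this edge, and consider any set
$S$.

\begin{itemize}
\item Suppose that $v\in S$. If $x\in S$, the two changes in out-degree cancel, and Step~1
raises the slack by $1/Q-1/(2Q)$. If $x\notin S$, the slack rises by $1-1/(2Q)$. By
\eqref{eq:afford}, Step~2 does not lower it. In both cases the slack of $S$ strictly increases.

\item Suppose that $v\notin S$ and $x\in S$. Only edges incident to $v$ have their credits
changed, so the slack falls by exactly $1$. Since $x$ was not blocked, the slack remains
positive, and it remains larger than $\rho$ if $u\in S$.

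\item Suppose that $v,x\notin S$. The slack does not change. If $u\in S$, then it was already
larger than $\rho$, because $S$ does not contain $C$.
\end{itemize}

Thus \eqref{eq:inv} is preserved, and every set containing $u$ now has slack larger than $\rho$.
All slacks are multiples of $1/(2Q)$, so the lemma follows.
\end{proof}

\paragraph{The algorithm.}
To delete an edge, remove it. This lowers no slack.

To insert an edge $uu'$, where we may choose which endpoint is $u$, apply
Lemma~\ref{lem:progress} until $\rho(u)\ge4$. This takes at most $8Q$ flips, all within the
component of $u$. Then add the edge $u\to u'$ with credit $Q$. This lowers the slack of a set
containing $u$ by at most $1+3=4$, and it leaves all other sets unchanged. So \eqref{eq:inv} is
preserved.

By induction on the operations, the algorithm keeps out-degree at most $\Delta$ and makes at most
$8Q$ flips per insertion, provided that the clocks satisfy (C1)--(C3).

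\begin{remark}
The invariant rules out hot spots in a strong sense. For example, two adjacent vertices of
out-degree $\Delta$ would form a set of negative slack.
\end{remark}

\begin{remark}
Slack is a sum of vertex terms minus nonnegative weights on induced edges. So the set $C$, the
value $\rho(u)$, and the blocked out-neighbors can all be found by minimum-cut computations. The
offers depend only on the ancestors of marked leaves in $\cA$ and $\cB$. For the choices of $\ell$
below, an update therefore takes time polynomial in $n$ and the number of updates so far.
\end{remark}

\section{Setting the Clocks}\label{sec:clocks}

It remains to run the clocks so that (C1)--(C3) hold with $\ell$ small. Recall that an era has
length $2^{2^\ell}$ and that $Q=2^{32}(\ell+1)^4$.

Both proofs below use the bound of $8Q$ flips per insertion to verify (C3). This is not circular.
That bound, for the operations so far and the current insertion, needs only that each flip already
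made increased $\rho(u)$. It then gives (C3) for the next flip.

\subsection{Fully Dynamic Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
All vertices share one clock, which counts the flips. Conditions (C1) and (C2) hold.

To limit the lifetime of an edge, we \emph{renew} the oldest edge after each requested insertion.
That is, we delete it and insert it again as a new edge, with the same tail. A requested insertion
now costs at most $16Q$ flips.

When an edge is created, fewer than $n^2/2$ edges are older than it. Each renewal removes the oldest
edge. Hence the clock advances by at most $16Qn^2$ before the edge is deleted or renewed. Choose the
smallest $\ell\ge1$ with
\[
2^{2^\ell}\ge16Qn^2.
\]
Then (C3) holds. Since $\ell=\log\log n+O(1)$, each insertion costs $O((\log\log n)^4)$ flips.
\end{proof}

\subsection{Incremental Forests}

In an incremental forest, each tree can keep its own clock. This reduces the range of the clocks from
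polynomial to nearly logarithmic.

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
Take $\alpha=1$. All vertices of a tree share a clock, which advances by one on each flip in that tree.
When inserting $uu'$, let $u$ be the endpoint in the tree with fewer vertices, breaking ties arbitrarily.
All flips for this insertion take place in the tree of $u$. After these flips, and just before adding the
edge, advance the smaller of the two clock values to the larger. Conditions (C1) and (C2) hold.

We claim that the clock of a tree with $s$ vertices is at most $8Q\log s$. This is true for $s=1$. If an
insertion joins trees of sizes $s_1\le s_2$, then the new clock is at most
\[
\max\{8Q\log s_1+8Q,\ 8Q\log s_2\}\le8Q\log(s_1+s_2),
\]
which proves the claim by induction. Choose the smallest $\ell\ge1$ with
\[
2^{2^\ell}>8Q\log n.
\]
Every flip then occurs in the first era, so (C3) holds. Since $\ell=\log\log\log n+O(1)$, each insertion
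costs $O((\log\log\log n)^4)$ flips.
\end{proof}

\appendix

\section{A Lower Bound for Incremental Forests}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. The idea is that, given many copies of a forest, a
deletion can be simulated without changing the graph. Half of the copies continue as one side of the
deleted edge, and the other half continue as the other side.

A \emph{fractional orientation} divides each edge into two nonnegative shares that sum to $1$, one for each
endpoint. The \emph{load} of a vertex is the sum of its shares. The \emph{recourse} of an update is the sum,
over edges present both before and after it, of the absolute change in the share of one endpoint. We use the
following result, where $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$.

\begin{theorem}[Corollary 4 of \cite{DG}, for $\alpha=1$]\label{thm:dg}
Let $m$ be an integer and let $b\ge1$, with $\gamma=\log^*m-\log^*b\ge6$. There is a sequence of
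$T=\Theta(bm)$ insertions and deletions on $m$ vertices, starting from the empty graph and passing only through
forests, on which every sequence of fractional orientations of load at most $b$ has total recourse at least
$2^{\gamma-8}T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that, on every fixed sequence, every insertion costs the algorithm at most $k$ flips in expectation.
Let $m=\lfloor(\log n)^{1/3}\rfloor$. For large $n$ we have $m\ge\log\log n$, so
\[
\gamma=\log^*m-\log^*b\ge\log^*n-\log^*b-2\ge6.
\]
In particular, $b<m$. Let $F_0,\dots,F_T$ be the forests of Theorem~\ref{thm:dg}. Since $T=O(m^2)$, we have
$m2^T\le n$ for large $n$.

We run the algorithm on an incremental \emph{host} forest, generated at random and independently of the
algorithm's coins. For each component $C$ of $F_t$ we keep a \emph{pool} of $N_t$ copies of $C$. Each copy is a
subgraph of the host with a specified isomorphism from $C$. All copies, over all pools, lie in different trees
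of the host. Initially $N_0=2^T$, and every copy is an isolated vertex.

\begin{itemize}
\item When $uv$ is inserted, pair the copies of $u$'s component with the copies of $v$'s component. Insert into
the host the $N_t$ corresponding edges. The joined pairs form the new pool, and $N_{t+1}=N_t$.

\item When a deletion splits $C$ into $C_1$ and $C_2$, choose a uniformly random half of every pool. For
components other than $C$, keep the chosen half. For $C$, restrict the chosen copies to $C_1$ and the remaining
copies to $C_2$. The host does not change, and $N_{t+1}=N_t/2$.
\end{itemize}

Both operations keep the copies in different trees, so the host is always a forest.

Define a fractional orientation of $F_t$ as follows. The share of an edge $e$ at its endpoint $v$ is the expected
fraction of the $N_t$ copies of $e$ that the algorithm directs away from the copy of $v$. Every load is at most
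$b$.

A deletion changes no share, because a uniformly random half of a pool has the same expected fractions as the
whole pool. An insertion causes at most $kN_t$ flips in expectation, and each flip changes at most one fraction, by
$1/N_t$. So its recourse is at most $k$.

The total recourse is therefore at most $kT$. By Theorem~\ref{thm:dg},
\[
k\ge2^{\gamma-8}\ge2^{\log^*n-\log^*b-10}.\qedhere
\]
\end{proof}

\begin{remark}
The bound also applies, up to an additive $1$, to algorithms that keep their out-degree and flip guarantees on each
fixed sequence only with probability at least $1-1/n$. From the first failure onward, such an algorithm can recompute
an orientation of out-degree $1$ after every insertion. This costs at most $n$ flips per insertion, and so adds at most
$1$ to each expectation.
\end{remark}

\end{document}
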